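# The Price of Changing Action Sets in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a combinatorial semi-bandit with additive rewards, a Gaussian process (GP) prior and arbitrarily changing action sets. We ask how much an agent loses by not knowing which sets will come. Our benchmark, OPT, is the Bayesian regret of the best policy that is given the whole sequence of action sets in advance. For every kernel and every sequence with information gain at most $\gamma$, a simple index policy has regret $\tilde O(K(T\gamma^2)^{1/3})(1+\mathrm{OPT})$, where $T$ is the horizon and $K$ bounds the size of an action. We prove that the factor $(T\gamma^2)^{1/3}$ is optimal in both $T$ and $\gamma$, up to logarithms, and that O'CLOK-UCB and Thompson sampling miss it by polynomial factors. For linear contextual bandits of fixed dimension $d\ge2$ with a centered prior, the optimal factor is $\tilde\Theta(T^{1/5})$.

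## 1 Introduction

A bandit agent explores because what it learns now will be useful later. With a fixed action set, it knows which decisions lie ahead and can plan for them. With changing action sets it cannot. An informative arm may disappear before the agent finds out that it needed the information.

Nika, Elahi and Tekin (2025) study contextual combinatorial bandits with changing action sets (C3-MAB) under a GP prior. They name two unknowns as the central difficulty: the outcome function and the future arrivals. Their regret bound adapts to the arrivals through an information gain defined on the sequence of available sets. That bound does not separate the two unknowns, and it can be of order $\sqrt T$ on sequences where constant regret is possible.

This paper isolates the cost of the second unknown. On each arrival sequence, we compare an online agent with the Bayes-optimal *clairvoyant* agent, which knows the sequence but must still learn the outcome function. No benchmark that depends only on the prior and the sequence can be both smaller and attainable. We determine how closely it can be approached.

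### 1.1 Our contributions

- We prove a regret bound in terms of OPT for every GP prior and every arrival sequence (Theorem 1). The policy makes one oracle call per round. Its bonus is proportional to the posterior variance.
- We prove a matching lower bound (Theorem 2). On instances with $\mathrm{OPT}\le R$, where $R\ge1$, the minimax online regret is $\tilde\Theta(\min\{(T\gamma^2R)^{1/3},\sqrt{T\gamma}\})$. Hence no online policy is nearly optimal on every sequence.
- We show that the two standard policies are polynomially worse (Proposition 1).
- For centered linear priors of fixed dimension, we prove matching bounds of order $T^{1/5}$ (Theorems 3 and 4).

### 1.2 Related work

Regret bounds of order $\sqrt{T\gamma}$ go back to Srinivas et al. (2012) and Russo and Van Roy (2014). Nika et al. (2025) and Sandberg et al. (2025) extend them to the C3-MAB. Worst-case frequentist rates are well understood for linear semi-bandits (Takemura et al., 2021) and kernel bandits (Ma and Scarlett, 2026). Scarlett (2018) and Iwazaki (2025) obtain sharper Bayesian rates for a fixed action set. None of these results compares a policy with the optimum for a given arrival sequence.

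Lattimore and Szepesvári (2017) show that an asymptotically instance-optimal linear bandit policy must sometimes play arms known to be bad. Hao et al. (2020) extend this to i.i.d. contexts, and Lai (1987) determines optimal Bayesian regret for fixed arms. In these settings, the future action sets are statistically predictable. The closest analogue of our benchmark is the order-competitive ratio of Ezra et al. (2023) for online selection with known distributions. We know of no earlier determination of such a ratio for bandit regret with changing action sets.

Several ingredients are borrowed. Trading regret against information underlies the methods of Russo and Van Roy (2018) and Foster et al. (2021), and variance bonuses appear in O'Donoghue (2021). Our second algorithm uses rare updates (Abbasi-Yadkori et al., 2011) and perturbed estimates (Abeille and Lazaric, 2017). The clairvoyant policies in our lower bounds use successive elimination (Even-Dar et al., 2006) and sequential sign tests (Chernoff, 1961).

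**Table 1.** Worst-case ratio of regret to $1+\mathrm{OPT}$, for constant $K$, up to logarithms.

| Policy | Instances | Upper bound | Lower bound (all new) |
|---|---|---|---|
| O'CLOK-UCB | any GP | $\sqrt{T\gamma}$ (known) | $T^{1/2}$, with $\gamma\le1$ |
| Thompson sampling | any GP | $\sqrt{T\gamma}$ (known) | $T^{2/5}$, with $\gamma\le\log T$ |
| **VAR-B** | any GP | $(T\gamma^2)^{1/3}$ | $(T\gamma^2)^{1/3}$ for every policy |
| **NEST** | centered linear, fixed $d\ge2$, $K=1$ | $T^{1/5}$ | $T^{1/5}$ for every policy |

Section 2 gives the model, Section 3 the algorithms and Section 4 the results. Proofs are in Appendix A.

## 2 Problem formulation

We write $L=\log T$ and assume $T\ge3$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(MT)$.

### 2.1 Base arms, super arms and rewards

In round $t$, the agent sees a collection $\mathcal X_t$ of at most $M$ base arms, which we identify with their contexts. It also sees a nonempty family $\mathcal S_t$ of feasible subsets, called super arms, each of size at most $K\le M$. It selects $S_t\in\mathcal S_t$ and observes $f(x)+\eta$ for every $x\in S_t$. The noises are independent and standard normal.

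The expected reward of $S$ is $f(S)=\sum_{x\in S}f(x)$. This covers, for example, the dynamic bipartite matching problem of Nika et al. (2025). The arrival sequence $(\mathcal X_t,\mathcal S_t)_{t\le T}$ is arbitrary but fixed before $f$ is drawn.

### 2.2 GP structure and information gain

The function $f$ is drawn from a GP with known mean and known kernel $k$, where $k(x,x)\le1$. An *instance* is a prior together with an arrival sequence. Let $\mathcal F_t$ be the history before round $t$, and let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance given $\mathcal F_t$. Put $v_t(S)=\sum_{x\in S}\sigma_t^2(x)$.

Following Nika et al. (2025), let $\gamma$ be the largest information gain of any feasible choice $S_1,\dots,S_T$. The gain of one choice equals $\frac12\sum_t\log\det(I+\Sigma_t)$, where $\Sigma_t$ is the posterior covariance matrix on $S_t$. Since $\det(I+\Sigma_t)\ge1+v_t(S_t)$ and $v_t(S_t)\le K$, every run satisfies

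$$\sum_{t\le T}v_t(S_t)\le4K\gamma. \tag{1}$$

### 2.3 The optimization and learning problems

For any function $g$, define

$$\Phi_t(g)=\max_{S\in\mathcal S_t}g(S),\qquad \Delta_t^g(S)=\Phi_t(g)-g(S).$$

We assume an exact oracle for this maximization. The Bayesian regret of a policy is $\mathrm{BR}=\mathbb E\sum_t\Delta_t^f(S_t)$.

An *online* policy knows the prior, the horizon, its past observations and the arrivals so far. A *clairvoyant* policy also knows all future arrivals. Both may randomize. We let $\mathrm{OPT}$ be the infimum of $\mathrm{BR}$ over clairvoyant policies.

**Definition 1.** The *price* of a class of instances is

$$\inf_{\text{online policies}}\ \sup_{\text{instances}}\ \frac{\mathrm{BR}}{1+\mathrm{OPT}}.$$

## 3 The learning algorithms

Both algorithms have a parameter $m>0$. It is the regret they will pay for one unit of information, whether or not that information looks useful now.

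**Algorithm 1: VAR-B (variance bonus).** In each round $t$:

1. Compute the index $\mu_t(x)+m\sigma_t^2(x)$ of every $x\in\mathcal X_t$.
2. Call the oracle, and play a super arm with the largest total index.
3. Update the posterior.

The second algorithm is for the *centered linear model*. Here $K=1$, contexts lie in the unit ball of $\mathbb R^d$, and $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,I_d)$. Write $x_t$ for the selected context, and set

$$J=1+\lceil d\log_2(1+T)\rceil,\qquad b=\sqrt d+\sqrt{8L},\qquad a_\tau=7b(J+1-\tau).$$

Let $\mathcal U$ be a $1/(7J)$-net of the unit sphere with $|\mathcal U|\le(21J)^d$.

**Algorithm 2: NEST (nested ensembles).** In each epoch $\tau=1,2,\dots$:

1. Compute the posterior mean $\hat\theta_\tau$ and the matrix $V_\tau=I+\sum_sx_sx_s^\top$ from all past rounds. Put $\sigma_\tau(x)=\|x\|_{V_\tau^{-1}}$.
2. Draw $\xi_\tau$ uniformly from the unit ball. Put $c_\tau=\hat\theta_\tau+bV_\tau^{-1/2}\xi_\tau$, and form the models $p_{\tau,u}=c_\tau+a_\tau V_\tau^{-1/2}u$ for $u\in\mathcal U$.
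3. In each round, play an available $x$ that maximizes $\max_u\langle p_{\tau,u},x\rangle+m\sigma_\tau^2(x)$.
4. End the epoch once the sum of $\sigma_\tau^2(x_t)$ over its rounds reaches $1$.

Each completed epoch at least doubles $\det V_\tau$, so there are at most $J$ epochs.

## 4 Regret bounds

We begin with the guarantee for arbitrary priors. Let $\beta=16\log(2MT)$.

**Theorem 1.** For every instance and every $m>0$, VAR-B satisfies

$$\mathrm{BR}\le 8mK\gamma+60\beta\rho\,(\mathrm{OPT}+T^{-2}),\qquad \rho=1+12K\gamma+\frac{2\beta KT}{m^2}, \tag{2}$$

and also

$$\mathrm{BR}\le4mK\gamma+\frac{\beta KT}{4m}. \tag{3}$$

The proof uses the next lemma. It says that a super arm much more informative than the one VAR-B selected must be expensive.

**Lemma 1.** Suppose $|g(x)-\mu_s(x)|\le\sqrt\beta\,\sigma_s(x)$ for all $x\in\mathcal X_s$. Then every $S\in\mathcal S_s$ satisfies

$$v_s(S)\le3v_s(S_s)+\frac{2\Delta_s^g(S)}m+\frac{2\beta K}{m^2}.$$

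**Remark 1.** The proof never describes the optimal clairvoyant policy. It tests an arbitrary policy on two nearby functions, each distributed according to VAR-B's posterior. By Lemma 1, that policy either pays to distinguish the two functions or confuses them. The posterior averages to the prior, so both losses count toward its Bayesian regret.

**Remark 2.** Given an upper bound on $\gamma$, changing $m$ at most once preserves (2) within a factor of two and adds the worst-case guarantee $\tilde O(K(m\gamma+\sqrt{T\gamma}))$. See Appendix A.1.

**Theorem 2.** Let $T$ be sufficiently large, let $1\le n\le T/(4L^2)$ be an integer, and let $n\le X\le\sqrt{nT}$. There is a prior for which every online policy has an arrival sequence with $K=2$, $M\le2T$, $\gamma\le CnL^3$ and

$$\mathrm{BR}\ge\frac{cX}{L},\qquad \mathrm{OPT}\le\frac{CL^2X^3}{n^2T}.$$

The same holds with $K=1$ if $CnL^{5/2}$ is added to the bound on OPT.

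The two theorems match over the whole range of the information gain.

**Corollary 1.** Fix $K\ge2$, and let $CL^3\le\bar\gamma\le T$. Consider all instances with $M\le2T$ and $\gamma\le\bar\gamma$.

- Their price is $\tilde\Theta((T\bar\gamma^2)^{1/3})$.
- For $R\ge1$, the minimax online regret over those with $\mathrm{OPT}\le R$ is $\tilde\Theta\big(\min\{(T\bar\gamma^2R)^{1/3},\sqrt{T\bar\gamma}\}\big)$.

For $K=1$ and $\bar\gamma=CL^3$, the price is $\tilde\Theta(T^{1/3})$.

On a compact subset of $\mathbb R^D$, the gain $\gamma$ is polylogarithmic for linear and RBF kernels (Srinivas et al., 2012). It is $\tilde O(T^{D/(2\nu+D)})$ for Matérn kernels with $\nu>1/2$ (Vakili et al., 2021). For constant $K$, VAR-B therefore has ratio $\tilde O(T^{1/3})$ and $\tilde O(T^{(2\nu+3D)/(6\nu+3D)})$, respectively.

The standard policies do not attain the optimal ratio.

**Proposition 1.** For large $T$, there are rank-one instances with $K=1$ and $M=2$ on which

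1. O'CLOK-UCB has $\mathrm{BR}\ge c\sqrt T$, while $\mathrm{OPT}\le1$ and $\gamma\le1$;
2. Thompson sampling has $\mathrm{BR}\ge cT^{2/5}/L$, while $\mathrm{OPT}\le CL^{5/2}$ and $\gamma\le L$.

These lower bounds use arms whose prior probability of being optimal is a Gaussian tail. In the centered linear model of fixed dimension, scale invariance removes this obstacle, and the price drops.

**Theorem 3.** In the centered linear model, for every arrival sequence and $1\le m\le\sqrt T$, NEST satisfies

$$\mathrm{BR}\le C_dL^{C_d}\Big(m+\big(\sqrt T/m\big)^{2/3}\,\mathrm{OPT}\Big),$$

where $C_d$ depends only on $d$. With $m=T^{1/5}$, this is $C_dL^{C_d}\,T^{1/5}(1+\mathrm{OPT})$.

**Theorem 4.** For $d\ge2$ and large $T$, the price of the centered linear model is at least $cT^{1/5}/L^3$, even with at most two arms per round.

## 5 Conclusion

We determined the cost of unknown future action sets up to logarithmic factors. It is $(T\gamma^2)^{1/3}$ for GP semi-bandits and $T^{1/5}$ for centered linear bandits of fixed dimension. Both optimal policies buy information at a fixed rate before any use for it is visible.

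The results assume additive rewards, an exact oracle and a known horizon. The lower bound in Corollary 1 is a worst case over priors, so the exact price for a particular RBF or Matérn kernel remains open. So does the price for $K=1$ with polynomially large $\gamma$, and for $K\ge2$ in fixed dimension. We have not optimized the dependence on $K$ or $d$.

## Appendix A: Missing proofs

Fix an arrival sequence. It contains finitely many contexts, so functions can be treated as vectors. For a policy $\pi$ and a fixed outcome function $g$, let $\ell_t(g)=\mathbb E_g\Delta_t^g(S_t^\pi)$ and $\ell(g)=\sum_t\ell_t(g)$. The Bayesian regret of $\pi$ is $\mathbb E\,\ell(f)$.

All our comparisons use the following form of Le Cam's two-point method.

**Lemma 2.** For any $\pi,g,g'$ and $t$, put

$$\mathrm{KL}=\tfrac12\,\mathbb E_g\sum_{s<t}\sum_{x\in S_s^\pi}(g(x)-g'(x))^2.$$

Then

$$\Phi_t(g)+\Phi_t(g')-2\Phi_t\Big(\frac{g+g'}2\Big)\le2e^{\mathrm{KL}}\big(\ell_t(g)+\ell_t(g')\big).$$

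*Proof.* The left side equals $\min_S(\Delta_t^g(S)+\Delta_t^{g'}(S))$. Let $P$ and $P'$ be the laws of $S_t^\pi$ under $g$ and $g'$. Then $\ell_t(g)+\ell_t(g')$ is at least this minimum times $\sum_S\min\{P(S),P'(S)\}$. By the chain rule and data processing, the relative entropy of $P$ with respect to $P'$ is at most $\mathrm{KL}$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) then bounds the sum below by $\frac12e^{-\mathrm{KL}}$. ∎

### A.1 Arbitrary priors

**Proof of Lemma 1.** The selection rule gives $mv_s(S)\le mv_s(S_s)+\mu_s(S_s)-\mu_s(S)$. For any feasible $S'$,

$$|g(S')-\mu_s(S')|\le\sqrt{\beta Kv_s(S')}\le\frac m2v_s(S')+\frac{\beta K}{2m}.$$

Apply this to $S$ and $S_s$, use $g(S_s)-g(S)\le\Delta_s^g(S)$, and rearrange. ∎

**Proof of Theorem 1.** All posterior quantities refer to the run of VAR-B.

*The worst-case bound.* Let $\zeta=\max_{x\in\mathcal X_t}|f(x)-\mu_t(x)|/\sigma_t(x)$, with $0/0=0$. It is a maximum of at most $M$ absolute standard normal variables, so $\mathbb E[\zeta^2\mid\mathcal F_t]\le\beta$. For every $S$,

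$$f(S)\le\mu_t(S)+mv_t(S)+\frac{K\zeta^2}{4m}\le\mu_t(S_t)+mv_t(S_t)+\frac{K\zeta^2}{4m}.$$

Thus $\mathbb E[\Delta_t^f(S_t)\mid\mathcal F_t]\le mv_t(S_t)+\beta K/(4m)$. Summing and using (1) proves (3).

*Reduction to second differences.* Let $\psi_t=\mathbb E[\Phi_t(f)\mid\mathcal F_t]-\Phi_t(\mu_t)\ge0$. The selection rule gives

$$\mathbb E[\Delta_t^f(S_t)\mid\mathcal F_t]\le\psi_t+mv_t(S_t). \tag{4}$$

Fix any clairvoyant policy $\pi$, with Bayesian regret $R$, and put $h^2=1/(4\beta\rho)<1$. Given $\mathcal F_t$, draw independent centered Gaussian vectors $Z,Z'$ with the posterior covariance. Define

$$\bar g=\mu_t+\sqrt{1-h^2}\,Z,\qquad g_\pm=\bar g\pm hZ',\qquad D_t=\Phi_t(g_+)+\Phi_t(g_-)-2\Phi_t(\bar g).$$

Each of $g_+$ and $g_-$ has the same joint law with the history as $f$. In particular, $\mathbb E\,\ell_t(g_\pm)=\mathbb E\,\ell_t(f)$ and $\mathbb E\,\ell(g_+)=R$.

The function $\bar g$ is a convex combination of $\mu_t+Z$ and $\mu_t$. Since $\Phi_t$ is convex,

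$$\mathbb E[D_t\mid\mathcal F_t]\ge2\big(1-\sqrt{1-h^2}\big)\psi_t\ge h^2\psi_t. \tag{5}$$

If $S_\pm$ is optimal for $g_\pm$ in round $t$, we also have

$$D_t\le h\big(Z'(S_+)-Z'(S_-)\big). \tag{6}$$

*The confidence event.* Let $G_t$ be the event that $|g_+(x)-\mu_s(x)|$, $|g_-(x)-\mu_s(x)|$ and $|Z'(x)|$ are all at most $\sqrt\beta\,\sigma_s(x)$, for every $s\le t$ and $x\in\mathcal X_s$. The equality of laws and $\sigma_t\le\sigma_s$ give $\mathbb P(G_t^c)\le6MTe^{-\beta/2}$. By (6) and Cauchy–Schwarz,

$$\sum_t\mathbb E[D_t\mathbb 1_{G_t^c}]\le2KT\sqrt{6M^2Te^{-\beta/2}}\le T^{-2}. \tag{7}$$

*Charging $D_t$ to $\pi$.* On $G_t$, apply Lemma 2 to the now fixed functions $g_+$ and $g_-$. Lemma 1 and (1) give

$$\mathrm{KL}\le2h^2\beta\,\mathbb E_{g_+}\sum_{s<t}v_s(S_s^\pi)\le2h^2\beta\Big(\rho+\frac{2\ell(g_+)}m\Big).$$

If $\ell(g_+)\le m\rho/2$, then $\mathrm{KL}\le1$, and so $D_t\le2e(\ell_t(g_+)+\ell_t(g_-))$.

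Suppose instead that $\ell(g_+)>m\rho/2$. Lemma 1 gives $v_t(S_\pm)\le y:=3v_t(S_t)+2\beta K/m^2$. By (6),

$$D_t\le2h\sqrt{\beta Ky}\le\frac{h^2my}3+\frac{3\beta K}m\le h^2mv_t(S_t)+\frac{4\beta K}m.$$

Here $\ell(g_+)>m\rho/2\ge\beta KT/m$, so the last term is at most $4\ell(g_+)/T$.

Add the bounds from the two cases, take expectations, and sum over $t$. With (1) and (7),

$$\sum_t\mathbb ED_t\le(4e+4)R+4h^2mK\gamma+T^{-2}.$$

Use (5) and take the infimum over $\pi$:

$$\mathbb E\sum_t\psi_t\le4mK\gamma+60\beta\rho\,(\mathrm{OPT}+T^{-2}). \tag{8}$$

Together with (4) and (1), this proves (2). ∎

**Details for Remark 2.** Let $\bar\gamma\ge\gamma$. With $\bar\gamma$ in place of $\gamma$, the minimum of (3) over $m$ is $W=2K\sqrt{\beta T\bar\gamma}$. Switch to the minimizing parameter in the first round $t$ with $\sum_{s\le t}\psi_s>W$.

Let $\Psi=\sum_{t\le T}\psi_t$ for the run that never switches. By (4), the rounds before the switch cost at most $4mK\gamma+\mathbb E\min\{\Psi,W\}$. The proof of (3) works round by round, so the later rounds cost at most $W\,\mathbb P(\Psi>W)$. The total is at most $4mK\gamma+2\min\{\mathbb E\Psi,W\}$, and (8) applies.

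### A.2 Lower bounds

When bounding OPT below, we discard events of probability $O(T^{-6})$. By Cauchy–Schwarz, they contribute $O(1/T)$ to the regret. Outside these events, all mean outcomes are $O(\sqrt L)$ in absolute value, and every average of $j$ samples that we use has error at most $C\sqrt{L/j}$. We use two standard procedures.

**Elimination.** Play the surviving arms in turn, and drop an arm when its confidence interval lies below another's. An arm with gap $\Delta$ then costs at most $\chi(\Delta)=\min\{T\Delta,CL/\Delta\}$. For $0<w\le1$,

$$\int_0^{C\sqrt L}\chi(wy)\,dy\le CL^2/w. \tag{9}$$

**Sign test.** Suppose $j$ samples estimate a quantity $y$ within $\varepsilon_j=C\sqrt{L/j}$. Stop when the estimate exceeds $\varepsilon_j$ in absolute value or when $j=H$, and report its sign. This takes at most $\min\{H,1+CL/y^2\}$ samples and errs only if $|y|\le2\varepsilon_H$. If $H\ge CL^2$ and $y$ has density at most $p$ on $[-L^{-1/2},L^{-1/2}]$, integration gives

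$$\mathbb E[\text{samples}]\le C(L^2+p\sqrt{LH}),\qquad \mathbb E\big[|y|\mathbb 1_{\text{error}}\big]\le CpL/H. \tag{10}$$

**Proof of Theorem 2.** Set

$$w=n/X,\qquad q=\frac1{10Tw^2},\qquad z=\sqrt{2\log(1/q)},\qquad N=\lceil L^2\rceil,\qquad d=2nN.$$

Then $T^{-1/2}\le w\le1$, $nq\le1/10$ and $2\le z\le2\sqrt L$. Let $f(x)=\langle\theta,x\rangle$ with $\theta\sim\mathcal N(0,I_d)$. Add one *safe* context with known mean $wz$. For a set $I\subset[d]$ of size $n$, the sequence has two phases.

1. For $nN$ rounds, the super arms are the pairs $\{\mathbf e_i,-\mathbf e_i\}$ for $i\in[d]$. All have reward zero.
2. For the remaining $T_2\ge T/2$ rounds, the agent picks either the safe arm or one arm $w\mathbf e_i$ with $i\in I$.

Here $M\le2d\le2T$ and $\gamma\le\frac d2\log(1+2T)\le CnL^3$.

*The clairvoyant policy.* In phase 1, sample each $i\in I$ exactly $N$ times. This estimates $\theta_i$ within $\varepsilon=C/\sqrt L$. Keep the safe arm and every $i$ whose estimate is at least $z-\varepsilon$. The optimal arm is kept, and each kept $i$ has $\theta_i\ge z-2\varepsilon$. Elimination on the kept arms in phase 2 has regret at most

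$$2\sum_{i\in I}\chi(w|\theta_i-z|)\mathbb 1_{\theta_i\ge z-2\varepsilon}+\sum_{i\ne j\in I}\chi(w|\theta_i-\theta_j|)\mathbb 1_{\theta_i,\theta_j\ge z-2\varepsilon}.$$

Since $z\varepsilon\le C$, both the normal density on $[z-2\varepsilon,\infty)$ and the probability of that interval are at most $Cq$. By (9),

$$\mathrm{OPT}\le C(nq+n^2q^2)\frac{L^2}w+\frac CT\le\frac{CL^2n}{Tw^3}=\frac{CL^2X^3}{n^2T}.$$

*Online policies.* Draw $I$ uniformly at random. It is independent of phase 1, in which at most $d/2$ coordinates are sampled. For $i\in I$, let $B_i$ be the event that $i$ was not sampled in phase 1 and that $\theta_j\le z$ for all $j\in I\setminus\{i\}$. Then

$$\mathbb E\sum_{i\in I}\mathbb 1_{B_i}\ge n(\tfrac12-nq)\ge0.4n.$$

Let $Y_i$ be the regret from phase-2 pulls of arm $i$. Let $Y_i'$ be the total phase-2 regret multiplied by the indicator of $B_i\cap\{\theta_i>z\}$. These events are disjoint, so $\sum_i(Y_i+Y_i')$ is at most twice the regret.

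Condition on $I$, the phase-1 history and $(\theta_j)_{j\ne i}$, and suppose that $B_i$ holds. Then $\theta_i$ is still standard normal. Let $N_i(y)$ be the expected number of pulls of arm $i$ when $\theta_i=y$. Put $N_0=1/(50w^2z^2)\le T_2/100$. There are two cases.

- Suppose $N_i(y)\ge N_0$ for all $y\in[-1,0]$. Each of these pulls costs at least $wz$, so $Y_i$ has conditional mean at least $c/(wz)$.
- Suppose $N_i(y)<N_0$ for some $y\in[-1,0]$, and take any $y'\in[z+1/z,z+2/z]$. The relative entropy between the runs under $y$ and $y'$ is at most $N_0w^2(2z)^2/2=1/25$. Pinsker's inequality gives $N_i(y')\le T_2/4$. Under $y'$, every other pull costs at least $w/z$, and this range of $y'$ has probability at least $cq/z$. So $Y_i'$ has conditional mean at least $cTwq/z^2\ge c/(wz^2)$.

Summing over $i$ gives $\mathrm{BR}\ge cn/(wz^2)\ge cX/L$ on average over $I$, and hence for some $I$.

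For $K=1$, offer the singletons $\{\mathbf e_i\}$ in phase 1. The lower bound is unchanged. The clairvoyant policy pays at most $nN\sqrt{2\log d}\le CnL^{5/2}$ more. ∎

**Proof of Corollary 1.** Let $A=\min\{(T\bar\gamma^2R)^{1/3},\sqrt{T\bar\gamma}\}$ and $m=A/\bar\gamma$. If the minimum is the second term, (3) gives regret $\tilde O(A)$. Otherwise $\rho=\tilde O(A/R)$, and (2) gives regret $\tilde O(A)(1+\mathrm{OPT}/R)$. The case $R=1$ bounds the price.

For the lower bounds, apply Theorem 2 with $n=\lfloor\bar\gamma/(CL^3)\rfloor$ and

$$X=\min\big\{(n^2TR/(CL^2))^{1/3},\sqrt{nT}\big\}.$$

Then $X\ge n$ and $\mathrm{OPT}\le R$. For $K=1$, take $n=1$ and $X=T^{1/3}$. ∎

**Proof of Proposition 1.** In both parts, $\theta\sim\mathcal N(0,1)$.

*Part 1.* Every round offers a safe arm with mean $0$ and a risky arm with mean $(\theta-\sqrt L)/\sqrt T$. Always playing safe has regret at most $\sqrt Te^{-L/2}=1$, and $\gamma\le\frac12\log2$.

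O'CLOK-UCB uses the index $\mu_t+\sqrt{\beta_t}\sigma_t$ with $\beta_t\ge4\log t$. The posterior variance of $\theta$ is always at least $1/2$. By Doob's inequality, its posterior mean stays above $-2$ with probability at least $3/4$. For large $T$ we have $\sqrt{2\log(T/2)}>\sqrt L+2$, so on this event the risky arm is played in every round $t\ge T/2$. With probability at least $1/2$, this event holds together with $\theta\le1$, and the regret is then at least $c\sqrt T$.

*Part 2.* The first $\lfloor T/2\rfloor$ rounds offer arms with means $0$ and $\theta-4\sqrt L$. The remaining rounds are phase 2 of Theorem 2 with $n=1$ and $w=T^{-2/5}$, so that $q=T^{-1/5}/10$.

With probability at least $1/2$, independently of $\theta$, Thompson sampling never plays the second arm in the first half. The two-case argument above then gives $\mathrm{BR}\ge c/(wL)$.

The clairvoyant policy uses that arm for a sign test of $y=\theta-z$ with $H=\lceil T^{2/5}\rceil$. It plays the arm with mean $0$ for the rest of the first half, and then follows the test. By (10) with $p=Cq$,

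$$\mathrm{OPT}\le C\sqrt L\,(L^2+q\sqrt{LH})+CTwqL/H\le CL^{5/2}.$$

∎

**Proof of Theorem 4.** Suppose an online policy has $\mathrm{BR}\le\kappa(1+\mathrm{OPT})$ on all sequences. We may assume $1\le\kappa\le T^{1/5}$.

The *base sequence* offers only $\mathbf e_2$ for $\lfloor T/3\rfloor$ rounds. It then offers $0$ and $\mathbf e_1$ for $\lfloor T/3\rfloor$ rounds, and afterwards only $0$. By (9), it has $\mathrm{OPT}\le CL^2$. So the online policy has regret at most $A=C\kappa L^2$ on it.

For $\alpha\in[0,3]$, sequence $\alpha$ has the same first two phases. Its last phase offers $0$ and $w(\mathbf e_1+\alpha\mathbf e_2)$, where $w=\frac14\sqrt{A/T}$.

*The clairvoyant policy.* Estimate $\theta_2$ in phase 1. In phase 2, use $\mathbf e_1$ for a sign test of $y=\theta_1+\alpha\theta_2$ with $H=\lceil(TA)^{1/3}\rceil$, and then run elimination. In phase 3, follow the test. By (9) and (10) with $p=1$,

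$$\mathrm{OPT}\le C\sqrt L\,(L^2+\sqrt{LH})+CTwL/H\le CL^{5/2}(TA)^{1/6}.$$

*The online policy.* Let $N(\theta)$ be its expected number of pulls of $\mathbf e_1$ in phase 2. This does not depend on the last phase. On $Q=[-2,-1]\times[1,2]$, each such pull costs at least $1$. Hence $N(\theta)\le CA$ on at least half of $Q$ by area.

For such $\theta$, put $h=A^{-1/2}$ and $\theta'=\theta-h\mathbf e_1$. Apply Lemma 2 in any round of phase 3. We have $\mathrm{KL}\le h^2(N(\theta)+Tw^2)/2\le C$. When $y\in[0,h]$, the left side of the lemma equals $w\min\{y,h-y\}$. Its average over $\alpha\in[0,3]$ is therefore at least $wh^2/24$.

The prior density is bounded below on $Q$ and on $Q-h\mathbf e_1$. Integrating over $\theta$ and summing over phase 3 shows that some $\alpha$ has $\mathrm{BR}\ge cTwh^2\ge c\sqrt{T/A}$.

Therefore $\sqrt{T/A}\le C\kappa L^{5/2}(TA)^{1/6}$. Substituting $A=C\kappa L^2$ gives $\kappa\ge cT^{1/5}/L^3$. ∎

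### A.3 The centered linear model

In this subsection, $\lesssim$ hides a factor $C_dL^{C_d}$. For a round $s$, we write $\sigma_s$ for the function $\sigma_\tau$ of the epoch containing $s$. Each epoch contributes at most $2$ to the following sum, so

$$\sum_s\sigma_s^2(x_s)\le2J. \tag{11}$$

Let $G_\tau$ be the event that epoch $\tau$ occurs and $\|\theta-\hat\theta_{\tau'}\|_{V_{\tau'}}\le b$ for all $\tau'\le\tau$. Let $G$ be the event that this bound holds in every epoch. At each fixed round, the squared posterior error in the Gram norm is $\chi_d^2$. A union bound gives $\mathbb P(G^c)\le T^{-3}$, so $G^c$ contributes at most $2\sqrt d$ to the regret.

Put $B=19bJ$ and $n_0=9J$. We say that $g\in\mathbb R^d$ has *margin* $\varepsilon\in[0,b]$ in epoch $\tau$ if, for all $x$,

$$\varepsilon\sigma_\tau(x)\le\max_u\langle p_{\tau,u}-g,x\rangle\le B\sigma_\tau(x).$$

For every round $s$ of that epoch and every available $x$, the selection rule then gives

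$$\varepsilon\sigma_s(x)+m\sigma_s^2(x)\le\langle g,x_s-x\rangle+B\sigma_s(x_s)+m\sigma_s^2(x_s). \tag{12}$$

We will test the clairvoyant policy at rescalings of the points

$$g_{\tau,u}(\lambda)=\theta+\lambda(p_{\tau,u}-\theta),\qquad0\le\lambda\le1+1/n_0.$$

**Lemma 3.** On $G_\tau$, we have $\|p_{\tau,u}-\theta\|_{V_\tau}\le9bJ$ and $\|g_{\tau,u}(\lambda)\|\le11bJ$. The point $g_{\tau,u}(\lambda)$ has margin $b$ in every epoch before $\tau$. If $\lambda\le1$, it has margin $(1-\lambda)b$ in epoch $\tau$.

*Proof.* Write $g=g_{\tau,u}(\lambda)$. We have $\|\theta-c_{\tau'}\|_{V_{\tau'}}\le2b$ for $\tau'\le\tau$. Hence $\|p_{\tau,u}-\theta\|_{V_\tau}\le a_\tau+2b\le9bJ$ and $\|g-\theta\|_{V_\tau}\le a_\tau+3b$. The first epoch gives $\|\theta\|\le b$, and the bound on $\|g\|$ follows.

For $\tau'\le\tau$, we have $V_{\tau'}\preceq V_\tau$, so $\|g-c_{\tau'}\|_{V_{\tau'}}\le a_\tau+5b$. The upper margin inequality follows from $a_{\tau'}+a_\tau+5b\le B$.

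The net property gives $\max_{u'}\langle p_{\tau',u'}-c_{\tau'},x\rangle\ge(a_{\tau'}-b)\sigma_{\tau'}(x)$. For $\tau'<\tau$, the lower inequality follows from $a_{\tau'}-a_\tau-6b\ge b$. In epoch $\tau$, for $\lambda\le1$,

$$\max_{u'}\langle p_{\tau,u'}-g,x\rangle\ge(1-\lambda)\max_{u'}\langle p_{\tau,u'}-\theta,x\rangle\ge(1-\lambda)(a_\tau-3b)\sigma_\tau(x),$$

and $a_\tau-3b\ge b$. ∎

These test points do not follow the posterior. We must therefore show that they cannot concentrate on a small set. The reason is that two runs which surround a common point have learned comparable amounts in every direction.

**Lemma 4.** For fixed $\tau,u,\lambda$, the law of $g_{\tau,u}(\lambda)$ restricted to $G_\tau$ has Lebesgue density $\lesssim1$.

*Proof.* For $\lambda=0$ the point is $\theta$, so assume $\lambda>0$. Fix $g\in\mathbb R^d$. Consider histories of NEST on the given arrival sequence that end at the start of an epoch. Call such a history *consistent* if $g$ has margin $b$ in all its completed epochs.

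Take two consistent histories, and mark the longer one with primes. Let $V$ and $V'$ be their final Gram matrices. Put $\omega(y)=by+my^2$, and let $s$ be a round of the shorter history. Apply (12) to the shorter history with $x$ optimal for $g$, and to the longer one with $x=x_s$. This gives

$$\Delta_s^g(x_s)\le19J\,\omega(\sigma_s(x_s)),\qquad \omega(\sigma_s'(x_s))\le\Delta_s^g(x_s)+19J\,\omega(\sigma_s'(x_s')).$$

The function $\omega$ is increasing, and $r\omega(y)\le\omega(ry)$ for $r\ge1$. Hence

$$\sigma_s'(x_s)\le38J\max\{\sigma_s(x_s),\sigma_s'(x_s')\}.$$

By (11), $\sum_s\|x_s\|_{V'^{-1}}^2\le CJ^3$. Therefore $V\preceq CJ^3V'$.

Now group the consistent histories by the integer $i\le J$ for which $\det V\in[2^i,2^{i+1})$. Within a group, the eigenvalues of $V'^{-1}V$ are at most $CJ^3$, and their product is at least $1/2$. So they are also $\gtrsim1$. All Gram matrices in a nonempty group are thus comparable with one representative $V^{(i)}$.

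Condition on $\theta$ and the history before epoch $\tau$, and suppose $G_\tau$ holds. Because $\xi_\tau$ is uniform, $g_{\tau,u}(\lambda)$ is uniform on an ellipsoid, with density $\lesssim\lambda^{-d}\sqrt{\det V_\tau}$. By Lemma 3, this ellipsoid contains $g$ only if the history is consistent and $\|g-\theta\|_{V_\tau}\le9bJ\lambda$. So for some $r\lesssim1$, the conditional density at $g$ is

$$\lesssim\sum_i\lambda^{-d}\sqrt{\det V^{(i)}}\ \mathbb 1\{\|g-\theta\|_{V^{(i)}}\le r\lambda\}.$$

The representatives do not depend on $\theta$ or on the realized history. The prior density is at most $1$, so each summand has expectation $\lesssim1$. There are at most $J+1$ summands. ∎

**Proof of Theorem 3.** Fix a clairvoyant policy $\pi$ with Bayesian regret $R$. Let $\kappa=(\sqrt T/m)^{2/3}\ge1$, and let $\Lambda=Cb^2J^3$ with $C$ large. The *scales* are $n_0,2n_0,4n_0,\dots,n_*$, where $n_*$ is the first of these that is at least $\sqrt\kappa$. Every scale satisfies $n^2\lesssim\kappa$. For a scale $n$, define

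$$W_n=\sum_\tau\sum_{u\in\mathcal U}\sum_{i=0}^{n+1}\ell\big(g_{\tau,u}(i/n)/\Lambda\big).$$

On $G$, all these rescaled points lie in the unit ball, where the prior density is $\gtrsim1$. By Lemma 4,

$$\mathbb E[W_n\mathbb 1_G]\lesssim n\int_{\|g\|\le1}\ell(g)\,dg\lesssim nR. \tag{13}$$

Work on $G$, and let $\delta_t=\Delta_t^\theta(x_t)$. Assign round $t$ to the largest scale $n$ with $\delta_t\ge4nm\sigma_t^2(x_t)$. By (11), the rounds with no such scale cost $\lesssim m$ in total. Let $Y_n$ be the total regret of the rounds assigned to $n$. We bound $Y_n$ in two ways.

*A bound that always holds.* For $n<n_*$, maximality and (11) give $Y_n\le16nmJ$. For $n=n_*$, apply (12) with $g=\theta$ and $x$ optimal. This gives $\delta_t\le B\sigma_t(x_t)+m\sigma_t^2(x_t)$, and so $Y_n\lesssim\sqrt T=m\kappa^{3/2}$. In both cases,

$$Y_n\lesssim mn\kappa. \tag{14}$$

*A bound when $W_n\le mn^2$.* Let round $t$ lie in epoch $\tau$ and be assigned to $n$. Let $u$ attain the maximum in the index of $x_t$, and write $g_i=g_{\tau,u}(i/n)$.

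The sequence $\varphi_i=\Delta_t^{g_i}(x_t)$ is nonnegative, with $\varphi_0=\delta_t$. The selection rule gives $\varphi_n\le m\sigma_t^2(x_t)$. Its second differences are

$$D_i=\Phi_t(g_{i-1})+\Phi_t(g_{i+1})-2\Phi_t(g_i)\ge0.$$

Since $\varphi_{n+1}\ge0$, each decrement $\varphi_{j-1}-\varphi_j$ with $j\le n$ is at most $\varphi_n+\sum_{i=1}^nD_i$. Thus $\delta_t\le(n+1)m\sigma_t^2(x_t)+n\sum_iD_i$. The first term is at most $\delta_t/2$, so

$$\delta_t\le2n\sum_{i=1}^nD_i. \tag{15}$$

Fix $1\le i\le n$. By Lemma 3, $g_{i-1}$ has margin $b/n$ in all epochs up to $\tau$. For $s<t$ and any available $x$, it follows that

$$\sigma_s^2(x)\le(38Jn)^2\sigma_s^2(x_s)+\frac2m\Delta_s^{g_{i-1}}(x). \tag{16}$$

Indeed, if $\sigma_s(x)>38Jn\,\sigma_s(x_s)$, then (12) gives $\frac34m\sigma_s^2(x)\le\Delta_s^{g_{i-1}}(x)$.

Apply Lemma 2 to $g_{i-1}/\Lambda$ and $g_{i+1}/\Lambda$. Both $\Phi_t$ and the gaps are positively homogeneous in the parameter. Moreover, $|\langle g_{i+1}-g_{i-1},x\rangle|\le18bJ\sigma_s(x)/n$ for $s<t$. By (11) and (16),

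$$\mathrm{KL}\le\frac12\Big(\frac{18bJ}{n\Lambda}\Big)^2\Big(2J(38Jn)^2+\frac{2\Lambda}m\,\ell(g_{i-1}/\Lambda)\Big)\le1,$$

where the last step uses $\ell(g_{i-1}/\Lambda)\le W_n\le mn^2$ and the choice of $\Lambda$. Therefore

$$D_i\le2e\Lambda\big(\ell_t(g_{i-1}/\Lambda)+\ell_t(g_{i+1}/\Lambda)\big).$$

Substituting into (15) and summing over the rounds assigned to $n$ gives $Y_n\lesssim nW_n$.

*Combining the bounds.* If $W_n>mn^2$, then (14) gives $Y_n\lesssim\kappa W_n/n$. So on $G$ we always have $Y_n\lesssim(n+\kappa/n)W_n$. By (13),

$$\mathbb E[Y_n\mathbb 1_G]\lesssim(n^2+\kappa)R\lesssim\kappa R.$$

There are $O(L)$ scales, so $\mathrm{BR}\lesssim m+\kappa R$. Taking the infimum over $\pi$ completes the proof. ∎
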